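# A short proof that drift is dependence between data and time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data stream drifts when the law of its observations varies with time. Hinder, Artelt and Hammer showed, for arbitrary measurable spaces, that proper drift is the same as dependence between data and time. They also showed that it is always witnessed by a time window and its complement, with the window taken from any prescribed intersection-stable generator. We prove both results in full generality by one cycle of four implications. The proof has no auxiliary lemmas. Beyond the definitions, it uses only elementary integration and dominated convergence.

## 1 INTRODUCTION

Most guarantees in machine learning presuppose that all observations share one distribution. Data collected over long periods often do not, and many methods have been developed to detect such drift and adapt to it (Gama et al., 2014). Some of them compare time windows, while others test whether observations depend on their time stamps.

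Hinder et al. (2019) proved that these two strategies address the same property. Their main result identifies *proper drift* with dependence between data and time (their Theorem 4) and with a difference between two windows, which can be chosen complementary (their Theorem 2). The result underlies the detector of Hinder et al. (2020). It is applied by Hinder et al. (2022) and restated in the survey of Hinder et al. (2023a).

The original proof has two stages. First, it locates a reference time whose distribution agrees with almost all others, and deduces a product criterion for the joint law. Second, it compares windows by solving mixture equations on three disjoint sets, and then invokes uniqueness of measures on the product space.

Our aim is to show that neither the reference time nor the mixture equations are needed. Integrating the definition of "no drift" over a rectangle replaces the first stage. The second stage shrinks to the observation that the difference between a window and its complement is a rescaled covariance.

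The devices we use have precedents. Hinder et al. (2024, Theorem 1) write equality of two window distributions in cross-multiplied form, one event at a time, and study the functions that a windowing scheme cannot see. Averaging over a second, independent time is a classical symmetrization, which Hinder et al. (2023b, Lemma 1) apply to sample paths. Our passage from a generator to all windows is a variant of the closure argument behind the π–λ theorem of Sierpiński and Dynkin (see Billingsley, 1995, Section 3), and we give it in full. Our contribution is the shorter proof; the statements are those of Hinder et al. (2019).

Section 2 states the theorem, Section 3 records two consequences, and Section 4 compares the proofs.

## 2 A THEORY OF DRIFT

We recall the notions of Hinder et al. (2019) and then state their equivalence. The proofs are given in Appendix A.

### 2.1 Definition of a drift process

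Throughout, the time domain $(\mathfrak T,\mathcal B)$ and the data space $(\mathfrak X,\mathcal A)$ are arbitrary measurable spaces.

**Definition 1.** A *drift process* $(p_t,P_T)$ consists of a probability measure $P_T$ on $\mathfrak T$ and probability measures $p_t$ on $\mathfrak X$, indexed by $t\in\mathfrak T$, such that $t\mapsto p_t(E)$ is measurable for each $E\in\mathcal A$. Its *joint law* $P=p_t\otimes P_T$ is the unique probability measure on $\mathfrak X\times\mathfrak T$ with

$$P(E\times A)=\int_A p_t(E)\,P_T(\mathrm dt),\qquad E\in\mathcal A,\ A\in\mathcal B.$$

We write $P_X(E)=P(E\times\mathfrak T)$ for the data marginal. As in the original paper, we take for granted that the measures occurring in the definitions are well defined.

**Definition 2.** The process has *no drift* if $p_s=p_t$ for $(P_T\times P_T)$-almost all $(s,t)$. It has *no proper drift* if its joint law is also the joint law of some process with no drift. *Drift* and *proper drift* are the negations of these properties.

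**Remark 1.** "Almost all" means outside a measurable null set. One may additionally require the set $\{(s,t)\mid p_s=p_t\}$ to be measurable. The proof of Theorem 1 is unaffected, since the only process it constructs has $p_s=p_t$ everywhere.

### 2.2 Road map

We follow the absence of drift around the cycle in Figure 1. The remaining terms are defined below.

$$
\begin{array}{ccc}
\text{no proper drift} & \Longrightarrow & \text{no model drift}\\[4pt]
\Uparrow & & \Downarrow\\[4pt]
\text{no dependency drift} & \Longleftarrow & \text{no alternating } A,A^C \text{ with } A\in\mathcal B_0
\end{array}
$$

*Figure 1: The four implications. The vertical ones are immediate from the definitions.*

### 2.3 Drift as change of model

Pooling the observations from a time window gives a single distribution. Drift should make this distribution depend on the window.

**Definition 3.** For $A\in\mathcal B$ with $P_T(A)>0$, the *model over $A$* is the probability measure

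$$p_A(E)=\frac{P(E\times A)}{P_T(A)}.$$

Two non-null sets $A,B\in\mathcal B$ are *alternating* if $p_A\ne p_B$. The process has *model drift* if it admits such a pair.

### 2.4 Drift as dependency between data and time

One can also ask whether an observation carries information about when it was made.

**Definition 4.** The process has *dependency drift* if the components of $(X,T)\sim P$ are dependent, that is, if $P(E\times A)\neq P_X(E)P_T(A)$ for some $E\in\mathcal A$ and $A\in\mathcal B$.

The main theorem combines Theorems 2 and 4 of Hinder et al. (2019).

**Theorem 1.** *Let $(p_t,P_T)$ be a drift process, and let $\mathcal B_0$ be any generator of $\mathcal B$ that is closed under pairwise intersections. The following are equivalent:*

1. *the process has proper drift;*
2. *the process has model drift;*
3. *$A$ and $A^C$ are alternating for some $A\in\mathcal B_0$;*
4. *the process has dependency drift.*

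## 3 APPLICATIONS

Two further statements of Hinder et al. (2019) follow quickly from the theorem.

### 3.1 Change points

Taking half-lines as the generator shows that a single cut in time reveals any proper drift.

**Corollary 1.** *Let $\mathfrak T\subset\mathbb R$ be an interval with its Borel σ-algebra. A process has proper drift if and only if $\{t<t_0\}$ and $\{t\ge t_0\}$ are alternating for some $t_0\in\mathbb R$.*

### 3.2 Drift as change of distribution

Call a process *constant* if there is a probability measure $Q$ with $p_t=Q$ for $P_T$-almost all $t$. In the usual settings, such as $\mathfrak X=\mathbb R^d$, the word "proper" can be dropped from Theorem 1.

**Corollary 2.** *Suppose that $\mathcal A$ is countably generated or that $\mathfrak T$ is countable. Then being constant, having no drift and having no proper drift are equivalent.*

## 4 DISCUSSION

The table lists what each proof needs. The numbers in the middle column refer to Hinder et al. (2019).

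| Task | Original proof | Present proof |
|---|---|---|
| Use the absence of drift | Fubini's theorem on sections, a reference time and a product criterion (Lemma A.3, Theorem 1, Lemma A.4) | One integration, giving (1) |
| Use $p_A=p_{A^C}$ | Mixture equations on three sets, then a comparison of different splits (Lemma A.5, Corollary A.3) | One identity, (2), for each split separately |
| Extend from the generator | Uniqueness of measures on $\mathfrak X\times\mathfrak T$ (Theorem A.1, quoted without proof) | A closure argument on $\mathfrak T$, written out |

Thus five proved auxiliary results and one quoted theorem drop out. Our comparison is with the 2019 proof. The later papers of 2022–2024 cited above quote the result or reuse parts of its argument, and we know of no shorter published proof. We have not examined the supplement of the 2020 conference paper.

Treating each split separately also avoids a gap. The proof of the original Corollary A.3 expresses two windows and their complements through three disjoint sets. In general four are needed, as for the windows $[0,\frac12]$ and $[\frac14,\frac34]$ in $[0,1]$. The statement of that corollary is nevertheless true, because $p_A=p_{A^C}$ forces $p_A=P_X$.

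## A SUPPLEMENTAL MATERIAL

### A.1 Theorems and proofs

#### A.1.1 Drift as change of model and as dependency

**Theorem 1.** *For every drift process and every intersection-stable generator $\mathcal B_0$ of $\mathcal B$, the following are equivalent: 1. proper drift; 2. model drift; 3. $A,A^C$ are alternating for some $A\in\mathcal B_0$; 4. dependency drift.*

*Proof.* **"¬1 ⇒ ¬2":** The joint law determines $P_T$ and every $p_A$, so we may assume that the process itself has no drift. Fix $E\in\mathcal A$ and $A,B\in\mathcal B$, and integrate the almost sure equality $p_s(E)=p_t(E)$ over $(s,t)\in A\times B$. Each side depends on one coordinate only, so we obtain

$$P(E\times A)\,P_T(B)=P_T(A)\,P(E\times B). \tag{1}$$

For non-null $A$ and $B$, this says $p_A(E)=p_B(E)$.

**"¬2 ⇒ ¬3":** Complementary pairs are a special case.

**"¬3 ⇒ ¬4":** Fix $E\in\mathcal A$ and put $f(t)=p_t(E)-P_X(E)$. For each $A\in\mathcal B$ we have $P_X(E)=P(E\times A)+P(E\times A^C)$, and hence

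$$
\begin{aligned}
\int_A f\,\mathrm dP_T&=P(E\times A)-P_X(E)P_T(A)\\
&=P_T(A^C)\,P(E\times A)-P_T(A)\,P(E\times A^C).
\end{aligned}\tag{2}
$$

The last expression vanishes if $A$ or $A^C$ is null, and also if $p_A=p_{A^C}$. By ¬3, therefore, $f$ lies in the vector space

$$V=\Big\{g:\mathfrak T\to\mathbb R\text{ bounded and measurable}\ \Big|\ \int_D g\,\mathrm dP_T=0\text{ for all }D\in\mathcal B_0\cup\{\mathfrak T\}\Big\}.$$

Call $A\in\mathcal B$ *good* if $\mathbf 1_Ag\in V$ for every $g\in V$.

- Members of $\mathcal B_0\cup\{\mathfrak T\}$ are good, because this family is closed under intersections.
- Complements of good sets are good, because $\mathbf 1_{A^C}g=g-\mathbf 1_Ag$.
- Countable intersections of good sets $A_1,A_2,\dots$ are good, by dominated convergence applied to $\mathbf 1_{A_n}\cdots\mathbf 1_{A_1}g\in V$.

The good sets thus form a σ-algebra containing $\mathcal B_0$, so every $A\in\mathcal B$ is good. Taking $g=f$ and $D=\mathfrak T$ gives $\int_Af\,\mathrm dP_T=0$. By the first line of (2), $X$ and $T$ are independent.

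**"¬4 ⇒ ¬1":** Independence says that $P(E\times A)=\int_AP_X(E)\,P_T(\mathrm dt)$ for all $E$ and $A$. So $P$ is the joint law of the process $(p'_t,P_T)$ with $p'_t=P_X$ for all $t$, which has no drift. ∎

**Remark A.1.** The equivalence of proper drift and dependency drift needs even less. Equation (1) with $B=\mathfrak T$ is the definition of independence, and the last step is the converse.

#### A.1.2 Change points

*Proof of Corollary 1.* The sets $\mathfrak T\cap(-\infty,t_0)$, $t_0\in\mathbb R$, generate the Borel σ-algebra and are closed under intersections. Apply the equivalence 1 ⇔ 3 of Theorem 1. ∎

#### A.1.3 Drift as change of distribution

*Proof of Corollary 2.* If $p_t=Q$ outside a null set $N$, then $p_s=p_t$ on $N^C\times N^C$. So a constant process has no drift. A process with no drift has no proper drift by definition.

Now assume that there is no proper drift. By Theorem 1 and (2), the function $f(t)=p_t(E)-P_X(E)$ has integral zero over both $\{f>0\}$ and $\{f<0\}$. Hence

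$$N_E=\{t\mid p_t(E)\neq P_X(E)\}$$

is a null set for every $E\in\mathcal A$. It suffices to cover $\{t\mid p_t\ne P_X\}$ by countably many of these sets.

If $\mathfrak T$ is countable, choose for each $t$ with $p_t\ne P_X$ one set $N_E$ that contains it.

If $\mathcal A$ is countably generated, let $E$ range over the finite intersections of a countable generator. These countably many $N_E$ form a cover, because two probability measures that agree on an intersection-stable generator are equal (Billingsley, 1995, Theorem 3.3). ∎
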